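# Performance Limits for Multi-Measurement Vector Problems with Many Signal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-measurement vector (MMV) problem, $J$ signals of length $N$ share a support, and each is observed through $M$ noisy linear measurements. For fixed $J$ and $M\propto N$, replica analysis predicts that one common Gaussian matrix performs as well as $J$ independent ones. This paper determines exact Bayesian limits when $M=o(N)$ and $J\to\infty$, so that active entries far outnumber measurements.

With $K$ distinct matrices, the MMV problem is proved to be equivalent to a Gaussian single measurement vector (SMV) problem with $K\binom{M+p-1}{p}$ measurements, where $p$ is the order of the relevant cumulant of the signal. This yields the mutual information, the minimum mean squared error (MMSE), and the optimal error rate for the support. The case $p=2$, $K=1$, $M^2\asymp J\asymp N$ is the real-valued model of covariance-based activity detection. Reusing a matrix costs nothing exactly when it is used $o(N)$ times. State evolution is also proved for a polynomial-time belief propagation (BP) algorithm, which identifies where that algorithm is optimal.

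## I. Introduction

MMV problems arise in sensor networks, array processing, and random access with many antennas. Zhu, Baron, and Krzakala [1] used the replica method to compare independent measurement matrices (MMV-1) with a common matrix (MMV-2). For fixed $J$ they found the same MMSE in both settings, several performance regions, and a BP phase transition. Hannak et al. [2] studied correlated signals, also with fixed $J$.

Joint sparsity helps most when $J$ is large, because the support can then be estimated from far fewer measurements than active entries [3]. Existing results for this regime give scaling laws or treat infinitely many vectors. For a common matrix, Fengler et al. [4] recover order $M^2$ active entries up to logarithms; see also [5]. Identifiability at $J=\infty$ is studied in [6], and located in [7] under a universality conjecture. For independent matrices, Ramesh et al. [8] find the order of $J$ needed for exact recovery. Higher-order cumulants have long been used to resolve additional non-Gaussian sources [9]. None of these works determines the optimal estimation error.

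We make three contributions. First, we reduce MMV with many vectors to Gaussian SMV, and obtain the limiting mutual information and posterior law. Second, we determine when MMV-1 and MMV-2 agree. Third, we prove state evolution for BP applied to sample cumulants.

We use the SMV replica formula, predicted in [10], [11] and proved in [12]–[14]. We also borrow Lindeberg replacement [15], the device of revealing a few signal entries [16], and the polynomial approach to message passing [17], [18]. Related Gaussian equivalences are known for spectra of polynomial kernels [19] and for message passing with rank-one measurement rows [20].

Section II gives the models and Section III states the formula. Section IV proves the reduction, Section V treats performance regions and BP, and Section VI concludes. The Appendix completes the proof of the formula.

**Notations:** Logarithms are natural, $h$ is binary entropy, and $Z$ denotes a standard Gaussian of the appropriate dimension. Tensors carry the entrywise inner product and norm $|\cdot|$. Dot products of complex vectors are bilinear. The Hermite tensor is $\mathrm{He}_p(\xi)=\mathbb E(\xi+iZ)^{\otimes p}$. Constants $c,C$ do not depend on $N$.

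## II. Signal and Measurement Models

**Signal model:** The support $b\in\{0,1\}^N$ has i.i.d. Bernoulli$(\rho)$ entries, $0<\rho<1$. The signals are $s^j_l=b_lu^j_l$. The amplitudes $u^j_l$ are i.i.d. from a fixed sub-Gaussian law with mean zero, variance one, and cumulants $\kappa_r$. Gaussian amplitudes give the model of [1].

**Measurement models:** There are $K$ independent $M\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. Each is used for $L=J/K$ vectors:
$$y^j=F^{k(j)}s^j+z^j,\qquad z^j\sim\mathcal N(0,\Delta I),\quad \Delta>0. \tag{1}$$
MMV-1 is the case $K=J$, and MMV-2 is the case $K=1$. We write $Y$ for all measurements, $F$ for all matrices, and $\sigma^2=\rho+\Delta$.

**Definition 1 (Large system limit of order $p$).** Let $p\ge2$ and $\kappa_p\neq0$. We let $N\to\infty$ so that, for some $c>0$:

- $N^c\le M=o(N)$;
- $KM^r\le N^{1-c}$ for every $2\le r<p$ with $\kappa_r\ne0$;
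- with $d=K\binom{M+p-1}{p}$,
$$\frac dN\to\alpha\in[0,\infty],\qquad \frac{J\kappa_p^2}{p!}\Big(\frac{M}{\sigma^2N}\Big)^p\to\lambda\in(0,\infty). \tag{2}$$

The second condition is empty for $p=2$. Since $M=o(N)$, each vector carries $o(N)$ nats about its amplitudes. The quantity to estimate is therefore $b$, and MMSE means $N^{-1}\mathbb E|b-\mathbb E[b|Y,F]|^2$.

## III. Replica Formula for MMV Settings

### A. Background

Let $B\sim\text{Bernoulli}(\rho)$ and $X_\eta=B+Z/\sqrt\eta$. Denote the mutual information of this channel by $I_0(\eta)$ and its MMSE by $\mathrm{mmse}(\eta)$. Let $\pi_\eta(x)=\mathbb P(B=1|X_\eta=x)$. For $0<\alpha<\infty$, define
$$\Psi(\eta)=I_0(\eta)+\frac\alpha2\Big(\frac\eta\lambda-1-\log\frac\eta\lambda\Big),\qquad \eta>0 .$$
Its stationary points solve
$$\frac1\eta=\frac1\lambda+\frac{\mathrm{mmse}(\eta)}\alpha . \tag{3}$$
Up to a smooth term, $\min\Psi$ is concave in $1/\lambda$, and each minimizer gives a supergradient $\alpha\eta/2$. Hence minimizers are nondecreasing in $\lambda$, and the minimizer is unique for all but countably many $\lambda$.

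The *Gaussian SMV channel* is $\Gamma b+Z$, where $\Gamma$ is $d\times N$ with i.i.d. $\mathcal N(0,\lambda/d)$ entries. It is known [14, Theorem 3] that
$$N^{-1}I(b;\Gamma b+Z\,|\,\Gamma)\to\min\Psi . \tag{4}$$

### B. Main results

From now on we divide the measurements by $\sigma$. With $\delta=\Delta/\sigma^2$,
$$y^j=\sum_l b_lu_l^jf_{k(j),l}+\sqrt\delta\,Z^j,\qquad f_{kl}=\frac{a_{kl}}{\sigma\sqrt N},\quad a_{kl}\sim\mathcal N(0,I_M).$$
Identify $K$-tuples of symmetric $p$-tensors with $\mathbb R^d$. Let $\Phi$ have columns
$$\varphi_l=|\kappa_p|\sqrt{L/p!}\;\big(f_{kl}^{\otimes p}\big)_{k\le K},\qquad\text{so that }|\varphi_l|^2\to\lambda .$$
*Side information* means $U=(U_l)$, where each $U_l$ is generated from $b_l$ by its own independent channel.

**Lemma 1.** *In a limit of order $p$ with $M^2=O(N)$, uniformly over side information,*
$$I(b;Y|F,U)=I(b;\Phi b+Z\,|\,\Phi,U)+o(N).$$
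*If $0<\alpha<\infty$, the same holds with $\Gamma$ in place of $\Phi$.*

The condition $M^2=O(N)$ is automatic unless $p=2$ and $\alpha=\infty$. Lemma 1 is proved in Section IV, and the following theorem in the Appendix.

**Theorem 1 (Performance limits for MMV).** *Consider a limit of order $p$.*

1. *If $\alpha=0$, then $I(b;Y|F)/N\to0$.*
2. *If $0<\alpha<\infty$, then $I(b;Y|F)/N\to\min\Psi$. Let $\eta_*$ be the minimizer when it is unique.*
3. *If $\alpha=\infty$, then $I(b;Y|F)/N\to I_0(\lambda)$. Let $\eta_*=\lambda$.*

*Whenever $\eta_*$ is defined, $\mathbb P(b_l=1|Y,F)$ converges in law to $\pi_*=\pi_{\eta_*}(X_{\eta_*})$. In particular, the MMSE tends to $\mathrm{mmse}(\eta_*)$, and the least expected fraction of support errors tends to $\mathbb E\min(\pi_*,1-\pi_*)$.*

**Corollary 1.** *In a limit of order 2, MMV-1 has limiting MMSE $\mathrm{mmse}(\lambda)$. A system that uses each matrix $L$ times attains this value if and only if $L=o(N)$. If $L/N\to\infty$, its MMSE tends to the prior variance. In particular, MMV-2 matches MMV-1 if and only if $M^2/N\to\infty$.*

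*Proof.* By (2), $L/N\to\lambda\sigma^4/\alpha$. For $0<\alpha<\infty$, (3) gives $1/\eta_*\ge1/\lambda+\mathrm{mmse}(\lambda)/\alpha$, so the MMSE is strictly larger. Monotonicity in $J$ covers the exceptional values of $\lambda$. The other cases are parts 1 and 3. ∎

**Remark 1:** Higher orders describe what a common matrix can do below $M=\sqrt N$. For $\pm1$ amplitudes and $M^4\sim24\alpha N$, Theorem 1 applies with $p=4$ and $\lambda=\lim4\alpha J/(\sigma^8N^3)$. MMV-2 then needs order $N^3$ vectors for an error that MMV-1 reaches with order $N^{3/2}$.

## IV. Proof of Lemma 1

Put $\nu=M/\sqrt N$ and $\varepsilon=\sqrt N(M/N)^{p/2}$, so that $J\varepsilon^2=O(N)$. For $p=2$ we have $\varepsilon=\nu$. For $p\ge3$ we have $\nu\le N^{-c/2}$ and $\varepsilon\to0$. We replace each measurement vector by a Gaussian observation at cost $o(\varepsilon^2)$, and then each column at cost $o(1)$.

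**Likelihood of one vector:** Drop the indices $j,k$. Let $\xi,t$ be independent standard Gaussians in $\mathbb R^M$. Put $w=\xi+it$, $\zeta_l=f_l\cdot w$, and $m(\zeta)=\mathbb Ee^{\zeta u}$. Gaussian integration shows that the density of $y$ given $(F,b)$, relative to $\mathcal N(0,I)$, is
$$\Lambda_b(\xi)=\mathbb E_tG(w),\qquad G(w)=e^{-(1-\delta)w\cdot w/2}\prod_l m(\zeta_l)^{b_l}.$$
We write $O_*$ and $o_*$ for bounds in every $L^q$ norm over $(F,b,\xi,t)$. *Negligible* means smaller than every power of $1/N$.

For fixed $q\geq1$ and all complex $\zeta$,
$$|m(\zeta)|^q=1+q\,\mathrm{Re}(\zeta^2/2+\kappa_3\zeta^3/6)+O(|\zeta|^4e^{C|\zeta|^2}).$$
Given $w$, the pairs $(b_l,\zeta_l)$ are i.i.d., with $N\mathbb E[b_l\zeta_l^2]=(1-\delta)w\cdot w$ and $\mathbb E\zeta_l^3=0$. Therefore
$$\mathbb E_{F,b}|G(w)|^q\le e^{O(M^2/N)}=O(1)\qquad\text{for }|w|^2=O(M). \tag{5}$$

For a large constant $C_1$, define
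$$\mathcal B=\{|\xi|^2\le2M\},\qquad \Omega=\mathcal B\cap\{|t|^2\le C_1M,\ \max_l|\zeta_l|\le N^{-1/5}\}.$$
The probability of $\Omega^c$ is negligible. Also $|G(w)|\le G(\xi)e^{(1-\delta)|t|^2/2}$, and the last factor has expectation at most $e^{-M}$ over $\{|t|^2>C_1M\}$. By (5) and Hölder's inequality,
$$\Lambda_b1_{\mathcal B}=\mathbb E_t[G1_\Omega]+\text{negligible}. \tag{6}$$

Let $\Sigma_b=\delta I+\sum_lb_lf_lf_l^T$. On $\Omega$ we have $G=e^{Q+R}$, where
$$Q=\tfrac12w\cdot(\Sigma_b-I)w,\qquad R=\sum_lb_l\,r(\zeta_l).$$
Here $r(\zeta)=\log m(\zeta)-\zeta^2/2$ on a small fixed disc and $r=0$ elsewhere. Thus $r=O(|\zeta|^3)$ and $r=\kappa_3\zeta^3/6+\kappa_4\zeta^4/24+O(|\zeta|^5)$.

Given $w$, both $Q$ and $R$ are i.i.d. sums. The first is centered, so $Q=O_*(\nu)$. The second has fluctuation $O_*(\nu\sqrt{M/N})$ and conditional mean $O(|w\cdot w|^2/N+|w|^5/N^{3/2})$. Since $w\cdot w=O_*(\sqrt M)$, we get $R=o_*(\nu)$.

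The function $e^Q$ is $G$ for Gaussian amplitudes, so it also obeys (5). Using $|e^x-e^{x'}|\le|x-x'|\max(|e^x|,|e^{x'}|)$, we obtain
$$(G-1)1_\Omega=O_*(\nu),\qquad(\Lambda_b-\Lambda_b^{\rm G})1_{\mathcal B}=o_*(\nu), \tag{7}$$
where $\Lambda^{\rm G}_b$ is the density of $\mathcal N(0,\Sigma_b)$ relative to $\mathcal N(0,I)$.

**Revealing the lower cumulants:** For $p\ge3$, let $\mathcal C$ list the entries of $\sum_lb_lf_{kl}^{\otimes r}$, rounded to precision $N^{-2p}$, for all $k$ and all $r<p$ with $\kappa_r\ne0$. By Definition 1, $H(\mathcal C|F)=O(N^{1-c}\log N)$.

For $p=2$, let $\mathcal C$ indicate that $\|\Sigma_b-I\|_{\rm op}\le C\sqrt{M/N}$ for all $K$ matrices. This fails with probability at most $2Ke^{-M}$ [21, Theorem 4.6.1]. In both cases, conditioning on $\mathcal C$ changes mutual information by $o(N)$.

Set $\mathcal H=\mathrm{He}_p(\xi)/\sqrt{p!}$, which is centered with identity covariance on symmetric tensors. Define
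$$T_b=\frac{\kappa_p}{\sqrt{p!}}\sum_l(b_l-\rho)f_l^{\otimes p},\qquad P=\frac{\kappa_p}{p!}\sum_l(b_l-\rho)\zeta_l^p=O_*(\varepsilon),$$
so that $\mathbb E_tP=T_b\cdot\mathcal H$. We claim that, if $\varepsilon\to0$,
$$\Lambda_b=\Lambda_0+T_b\cdot\mathcal H+o_*(\varepsilon)\quad\text{on }\mathcal B, \tag{8}$$
where $\Lambda_0$ depends only on $(F,\mathcal C,\xi)$.

For $p=2$, we have $G=1+Q+o_*(\varepsilon)$ on $\Omega$, and $Q-P$ does not depend on $b$. So (8) follows from (6).

For $p\ge3$, expand $\log m$ on $\Omega$. The terms of $\log G$ of degree below $p$ are determined by $\mathcal C$ up to $O(N^{-p})$. In the other terms write $b_l=\rho+(b_l-\rho)$. This gives $G=e^{\Theta+D}$, where $\Theta$ depends only on $(F,\mathcal C,w)$ and
$$D=P+\sum_l(b_l-\rho)\,O(|\zeta_l|^{p+1})+O(N^{-p})=P+o_*(\varepsilon).$$
The coefficients of $b_l-\rho$ do not depend on $b$, and $\sum_l|\zeta_l|^{2p}\le1$ on $\Omega$. Hoeffding's lemma therefore gives $e^{|D|}1_\Omega=O_*(1)$. By (7),
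$$G-e^\Theta=G(1-e^{-D})=P+o_*(\varepsilon)\quad\text{on }\Omega,$$
and (6) proves (8).

**Replacing one vector:** Let $\mathcal D$ be any data containing $(F,\mathcal C)$ and conditionally independent of $y$ and a fresh $Z$ given $(F,b)$. We claim that, uniformly in $\mathcal D$,
$$I(b;y|\mathcal D)=I(b;T_b+Z|\mathcal D)+o(\varepsilon^2). \tag{9}$$

Let $\langle\cdot\rangle$ average over the posterior $\mu$ of $b$ given $\mathcal D$, and put $\bar\Lambda=\langle\Lambda_b\rangle$. A posterior sample has the same joint law with $F$ as $b$ does, so all the preceding bounds hold under $\mathbb E\langle\cdot\rangle$. We have
$$I(b;y|\mathcal D)=\mathbb E\langle\Lambda_b\log(\Lambda_b/\bar\Lambda)\rangle. \tag{10}$$
The contribution of $\mathcal B^c$ is nonnegative and at most
$$\mathbb E\big[1_{\{|y|^2>2M\}}\log(1/\mu(b))\big]\le CN\,\mathbb P(|y|^2>2M)^{1/2},$$
which is negligible. By passing to subsequences, it suffices to treat two cases.

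*Case $\varepsilon\to0$.* By (6) and (7), the event $\mathcal B\cap\{\bar\Lambda<1/2\}$ has probability $O(\nu^q)$ for every $q$, hence $o(\varepsilon^4)$. The integrand in (10) is at most $\langle\Lambda_b^2\rangle+1$, so this event contributes $o(\varepsilon^2)$.

Elsewhere use $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$, valid for $x\ge-1$. Together with (8) and $\bar\Lambda\to1$, it gives
$$I(b;y|\mathcal D)=\tfrac12\mathbb E\big\langle|T_b-\langle T_b\rangle|^2\big\rangle+o(\varepsilon^2).$$
For the channel $\sqrt\tau\,T_b+Z$, the first two derivatives of mutual information in $\tau$ are $\frac12\mathbb E\operatorname{tr}\mathrm{Cov}$ and $-\frac12\mathbb E|\mathrm{Cov}|^2$, where $\mathrm{Cov}$ is the posterior covariance [22]. The second is $O(\mathbb E|T_b|^4)=O(\varepsilon^4)$. This proves (9).

*Case $p=2$, $\varepsilon\asymp1$.* The event $\mathcal C=0$ contributes negligibly. On $\mathcal C=1$, the matrix $S=\Sigma_b-I$ has $\|S\|_{\rm op}\to0$ and $|S|=O(1)$. After a shift determined by $F$, we may take $T_b=S/\sqrt2$. Expanding the Gaussian density in (7) gives
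$$\log\Lambda_b=T_b\cdot\mathcal H-|T_b|^2/2+o_{\mathbb P}(1).$$
The log-density of $T_b+Z$ has the same form with $Z$ in place of $\mathcal H$.

Take $n$ posterior samples $b^1,\dots,b^n$. Any fixed linear combination of the $T_{b^a}\cdot\mathcal H$ is a centered Gaussian quadratic form with bounded variance and vanishing operator norm. It is therefore asymptotically normal. Along any subsequence on which the Gram matrix of the $T_{b^a}$ converges in law, the $n$ likelihoods have the same joint limit in both channels.

Both families of likelihoods have bounded moments, the first on $\mathcal B$. Replacing $\bar\Lambda$ in (10) by its $n$-sample average thus causes an error that vanishes as $n\to\infty$, uniformly in $N$. This proves (9).

Now replace the $J$ vectors one at a time, using the chain rule and (9). The total error is $o(J\varepsilon^2)=o(N)$. The sum of the $L$ Gaussian observations sharing a matrix is sufficient for them. These sums give $\Phi b+Z$, up to scaling and a known shift. This proves the first assertion.

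**Replacing one column:** Let $0<\alpha<\infty$, and define
$$A_l=(p!\,d)^{-1/2}\big(\mathrm{He}_p(a_{kl})\big)_{k\le K}. \tag{11}$$
This vector is centered with covariance $I/d$, and $|A_l|^2\to1$ in every $L^q$. Since $\mathbb E|\mathrm{He}_p(a)-a^{\otimes p}|^2=O(M^{p-1})$, we have $\mathbb E|\varphi_l-\sqrt\lambda A_l|^2\to0$.

Consider a design whose independent columns are of either kind, and call its $l$-th column $\varphi$. Information about the other bits given $b_l$ does not depend on $\varphi$. So only the conditional entropy of $b_l$ needs comparison.

Let $z$ be a posterior sample of $Z$ given $U$, the other columns, and $\sum_{l'\ne l}b_{l'}\varphi_{l'}+Z$. Marginally, $z$ is standard Gaussian and independent of $\varphi$. Under $b_l=0$, the likelihood ratio for $b_l$ is
$$\Lambda=\big\langle e^{\varphi\cdot z-|\varphi|^2/2}\big\rangle . \tag{12}$$
If $\rho'$ is the prior of $b_l$ given $U_l$, its posterior is $\pi=\rho'\Lambda/(1-\rho'+\rho'\Lambda)$. For bounded $\chi$,
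$$\mathbb E\chi(\pi)=\mathbb E_{b_l=0}\big[(1-\rho'+\rho'\Lambda)\chi(\pi)\big]. \tag{13}$$
For $\chi=h$ the integrand is continuous and at most $\sqrt\Lambda$. It therefore suffices to compare subsequential limit laws of $\Lambda$.

An $n$-sample average approximates (12) with mean squared error at most $e^{|\varphi|^2}/n$ given $\varphi$. We thus need $(\varphi\cdot z^a)_{a\le n}$, given the samples, to be asymptotically Gaussian with covariance $\lambda z^a\cdot z^{a'}/d$. This is exact for a Gaussian column.

For a tensor column we use the fourth moment theorem [23, Theorems 5.2.7 and 6.2.3]. Variables in a fixed Wiener chaos have nonnegative fourth cumulant. Vectors of such variables are asymptotically Gaussian if their covariances converge and their componentwise fourth cumulants vanish.

Given $z$, the variable $A_l\cdot z$ lies in the $p$-th chaos. The average of its fourth cumulant over $z$ is
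$$3\mathbb E|A_l|^4-3\mathbb E|z|^4/d^2\to0 .$$
So these cumulants vanish in probability, and the theorem applies. The argument holds for every sequence of hybrid designs and side channels. Each replacement therefore costs $o(1)$ uniformly, and summing over $l$ completes the proof. ∎

## V. Performance Regions and Belief Propagation

### A. BP algorithm

We estimate cumulants by their unbiased U-statistics (Fisher's $k$-statistics). For $p=2$ we use the uncentered sample second moment.

For $\alpha=\infty$, let $\hat\kappa_{kl}$ be the $p$-th sample cumulant of the $L$ projections $y^j\cdot a_{kl}/|a_{kl}|$ with $k(j)=k$. Set
$$\tilde g_l=\frac{K^{-1}\sum_k\hat\kappa_{kl}}{\kappa_p(M/\sigma^2N)^{p/2}},\qquad g_l=\tilde g_l-\frac1N\sum_{l'}\tilde g_{l'}+\rho. \tag{14}$$
For $p=2$ this is essentially the statistic of [8].

For $0<\alpha<\infty$, let $\hat T_k$ be the sample cumulant tensor of order $p$ for matrix $k$, with $\delta I$ subtracted if $p=2$. Let $A$ have columns (11), and put
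$$\hat V=\operatorname{sgn}(\kappa_p)\sqrt{L/p!}\,(\hat T_k)_{k\le K},\qquad v=\lambda^{-1/2}(\hat V-\rho\Phi\mathbf 1)+\rho A\mathbf 1 .$$
Starting from $x^0=\rho\mathbf1$ and $r^{-1}=0$, run approximate message passing (AMP), the usual dense-matrix form of BP:
$$r^t=v-Ax^t+\beta_tr^{t-1},\qquad g^t=x^t+A^Tr^t,\qquad x^{t+1}=\pi_{\eta_t}(g^t). \tag{15}$$
Here $\eta_{-1}=0$, $1/\eta_t=1/\lambda+\mathrm{mmse}(\eta_{t-1})/\alpha$, and $\beta_t=\eta_{t-1}\mathrm{mmse}(\eta_{t-1})/\alpha$. The sequence $\eta_t$ increases to the smallest solution $\eta_{\rm BP}$ of (3). Both algorithms run in time polynomial in $N$.

**Theorem 2 (BP for MMV).** *Consider a limit of order $p$.*

1. *If $\alpha=\infty$, then $(b_l,g_l)$ is bounded in $L^2$ and converges in law to $(B,X_\lambda)$.*
2. *If $0<\alpha<\infty$, then for each fixed $t$ the empirical law of $(b_l,g^t_l)_{l\le N}$ converges in probability to the law of $(B,X_{\eta_t})$.*

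### B. BP phase transition

Theorems 1 and 2 give the following performance regions.

- If $\alpha=\infty$, as always holds for MMV-1, the estimate $\pi_\lambda(g)$ attains the MMSE. There is no phase transition.
- If $\sup_\eta\eta^2|\mathrm{mmse}'(\eta)|<\alpha<\infty$, then (3) has one solution, and AMP approaches the MMSE for every $\lambda$.
- If $0<\alpha<\sup_\eta\eta\,\mathrm{mmse}(\eta)$, then (3) has no solution on an interval where $\eta\,\mathrm{mmse}(\eta)>\alpha$. The minimizer is at most $\lambda$, and it tends to infinity with $\lambda$ because $\min\Psi\le h(\rho)$. The MMSE therefore jumps. Meanwhile $\eta_{\rm BP}$ stays below the interval, so AMP is suboptimal for all large $\lambda$.

### C. Proof of Theorem 2

Given $(F,b)$, Hoeffding's decomposition writes the error of a sample cumulant as $L^{-1}\sum_j\psi(y^j)$ plus a centered remainder of mean square $O(L^{-2})$. The remainder is absent for $p=2$, and $L\to\infty$ for $p\ge3$. The influence function $\psi$ is a centered polynomial whose coefficients are polynomials in the conditional moments. At the standard Gaussian law, it is the corresponding Hermite polynomial.

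**Part 1.** Put $e_{kl}=a_{kl}/|a_{kl}|$. Up to an additive constant,
$$\mathbb E[\tilde g_l|F,b]=K^{-1}M^{-p/2}\sum_{k,l'}b_{l'}(e_{kl}\cdot a_{kl'})^p .$$
The terms $l'=l$ tend to $b_l$ in $L^2$. Given $b$, the others have variance $O(N/KM^p)=o(1)$, and their mean is independent of $l$ up to $o(1)$. The centering in (14) removes this mean.

Consider the projections of $y^j$ on two distinct directions $e_{kl},e_{kl'}$. Their conditional covariance tends to the identity. Their conditional cumulants of order $r\ge3$ are $O((M/N)^{r/2}+N^{1-r/2})$. Both statements hold in every $L^q$.

By (2), the sampling error of $\tilde g_l$ is $\pm(\lambda p!J)^{-1/2}\sum_j\psi(y^j)+o_{L^2}(1)$. Lyapunov's theorem makes it asymptotically $\mathcal N(0,1/\lambda)$, conditionally on $(F,b)$. Errors at distinct indices have vanishing covariance, so their average tends to zero. This proves part 1.

**Part 2: the input.** Here $L\asymp N^{p-1}$. By (7), the expected total variation distance between the conditional law of $y^j$ and $\mathcal N(0,\Sigma_b)$ vanishes. Also $\mathbb E|\Sigma_b-I|^2=O(1)$. We can therefore couple the $y^j$, conditionally independently, to standard Gaussians $\xi^j$ independent of $(F,b)$, with $\mathbb E|y^j-\xi^j|^2=o(M)$.

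All coordinates have bounded moments. So the influence function of an entry of $\hat T_k$ differs from that entry of $\mathrm{He}_p(\xi^j)$ by $o(1)$ in mean square, on average over entries. Both are conditionally centered. Summing over the $KM^p=O(N)$ entries, and using $\mathbb E|(\Phi-\sqrt\lambda A)(b-\rho\mathbf 1)|^2=o(N)$, gives
$$v=Ab+\sqrt{\frac d{\lambda L}}\sum_{j=1}^LA'_j+o_{\mathbb P}(\sqrt N). \tag{16}$$
The $A'_j$ are further independent copies of (11).

**Polynomial iterations.** Drop the error in (16), and replace each $\pi_{\eta_t}$ by a polynomial $P_t$. Use the matching parameters
$$\beta_{t+1}=\frac{\mathbb EP_t'(X_{\eta_t})}{\alpha},\qquad \frac1{\eta_{t+1}}=\frac1\lambda+\frac{\mathbb E(P_t(X_{\eta_t})-B)^2}\alpha .$$
If all columns are $\mathcal N(0,I/d)$, state evolution says that every empirical moment of $(b_l,g_l^t)$ converges in probability to that of $(B,X_{\eta_t})$ [17], [18], [24]. We show that the columns (11) give the same limits.

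An empirical moment is $1/N$ times a linear combination of sums over labeled trees. Vertices are labeled by columns, and each edge carries the inner product of its endpoint columns. Merge vertices with equal labels, obtaining a connected multigraph with $n_v$ vertices and $n_e$ edges. Fix a spanning tree. It omits $\gamma=n_e-n_v+1$ edges.

Each signal vertex has $O(N)$ labels. A noise column occurring once has zero expectation. One occurring $m\ge2$ times contributes labels and weights of total size $O(L(d/L)^{m/2})=O(N)$.

Each edge carries an index $k\le K$ and $p$ *strands*, each with an index in $\{1,\dots,M\}$. By Wick's formula, we pair strand ends at each vertex, never within the same half-edge. Call a pairing *bundled* if it pairs entire half-edges. Bundled pairings give exactly the expectation for Gaussian columns.

A pairing joins strands into closed nonbacktracking walks. Each walk uses an omitted edge, so the number $n_w$ of walks is at most $p\gamma$. For the same reason, there are at most $\gamma$ free indices $k$. Since $KM^p\asymp N$, the pairing contributes
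$$O\big(N^{n_v}(KM^p)^{-n_e}K^\gamma M^{n_w}\big)=O\big(NM^{n_w-p\gamma}\big).$$
If $n_w=p\gamma$, each walk uses exactly one strand of one omitted edge and returns along the unique tree path. The $p$ walks through that edge then occupy all strands of the same cycle, so the pairing is bundled.

Unbundled pairings thus change the expected empirical moment by $O(1/M)$. Applied to each connected component, the same count shows that all its moments are bounded and agree with the Gaussian ones up to $O(1/M)$. Hence state evolution holds for polynomial iterations.

**Returning to (15).** We use the following consequence of [25, Theorem 1]. Suppose that $O(d)$ i.i.d. centered isotropic vectors in $\mathbb R^d$ have uniformly bounded sixth moments in every direction, and maximal norm $O_{\mathbb P}(\sqrt d)$. Then the matrix they form has operator norm $O_{\mathbb P}(\sqrt d)$. Hypercontractivity and concentration of $|a_{kl}|$ verify these conditions for $\sqrt dA_l$. So $\|A\|_{\rm op}=O_{\mathbb P}(1)$.

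Choose the $P_t$ successively, approximating $\pi_{\eta_t}$ in $L^2$ of the limiting law of the current polynomial iterate. That law is a two-component Gaussian mixture, so it is determined by its moments and polynomials are dense. The resulting variances approach those of (15). By Gaussian integration by parts, so do the $\beta_t$.

Each $\pi_\eta$ is Lipschitz and $\|A\|_{\rm op}=O_{\mathbb P}(1)$. Induction on $t$ therefore keeps the two iterations within an arbitrarily small multiple of $\sqrt N$, and absorbs the error in (16). ∎

## VI. Conclusion

With many signal vectors, an MMV problem behaves as an SMV problem whose measurements are sample cumulants. This determines the optimal support error and the performance of AMP. It also shows that the agreement between independent and identical matrices predicted in [1] ends when a matrix is used order $N$ times. The results concern real matrices, a fixed sparsity rate, and the limits in Definition 1. Whether another efficient algorithm can beat AMP when $\eta_{\rm BP}<\eta_*$ remains open.

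## Appendix: Proof of Theorem 1

For $\alpha=0$, Lemma 1 and the Gaussian entropy bound give
$$I(b;Y|F)\le\tfrac d2\log(1+CN/d)+o(N)=o(N).$$
For $0<\alpha<\infty$, the mutual information follows from Lemma 1 and (4). We first obtain the posterior law in this case, and then treat $\alpha=\infty$.

**Posterior in the SMV channel:** Let $\eta_*$ be unique. With $x$ drawn from the prior, define
$$\mathcal F(r)=\log\mathbb E_x\exp\big(rZ\cdot\Gamma(x-b)-r^2|\Gamma(x-b)|^2/2\big).$$
By (4), $\mathbb E\mathcal F(r)/N\to f(r)$, where $-f(r)$ is $\min\Psi$ with $\lambda r^2$ in place of $\lambda$. Uniqueness gives $f'(1)=-\alpha(1-\eta_*/\lambda)$.

We also have $\operatorname{Var}\mathcal F(r)=O(N)$. By scaling, take $r=1$. Let $z=Z+\Gamma(b-x)$ for a posterior sample $x$. Then $(\Gamma,z)$ has the law of $(\Gamma,Z)$, and
$$\nabla_Z\mathcal F=Z-\langle z\rangle,\qquad\nabla_\Gamma\mathcal F=-\langle z(b-x)^T\rangle.$$
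By Jensen's inequality, changing $b_l$ decreases $\mathcal F$ by at most $|\langle\Gamma_l\cdot z\rangle|+|\Gamma_l|^2/2$. The Gaussian Poincaré and Efron–Stein inequalities now give the variance bound.

Let $\mathcal L=z\cdot(Z-z)$. With probability tending to one, $|\Gamma(x-b)|^2\le CN$ for all $x$. For small $\theta$ of either sign, it follows that
$$\log\langle e^{\theta\mathcal L}\rangle\le\mathcal F(1+\theta)-\mathcal F(1)+C\theta^2N .$$
By Chernoff's bound, any fixed deviation of $\mathcal L/N$ from $f'(1)$ has posterior mass at most $e^{-cN}$, with probability tending to one.

Revealing $n=o(N)$ bits conditions the posterior on an event of mass at least $2^{-n}/N$, with probability at least $1-1/N$. So the concentration survives. Since $|z|^2/d\to1$, two posterior samples satisfy $z^1\cdot z^2/d\to\eta_*/\lambda$.

Apply this to the system without column $N$. The sampling argument following (12) gives $\Lambda\to\exp(\sqrt{\eta_*}Z-\eta_*/2)$ in law. The limit has mean one, so (13) shows that the SMV posterior of $b_N$ converges in law to $\pi_*$, with any $o(N)$ other bits revealed.

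**Transfer to MMV:** Let $e_N=o(N)$ be the uniform error in Lemma 1. Choose $n=o(N)$ with $e_N/n\to0$. Let $W_l$ be $b_l$ times an independent Bernoulli$(\tau)$ variable. In either model, let $\pi^{(m)}$ be the posterior of $b_N$ given the data and $b_1,\dots,b_m$, and put $a(m)=\mathbb Eh(\tau\pi^{(m)})$. The chain rule and exchangeability give
$$n\,a(m+n)\le H(W_{m+1},\dots,W_{m+n}\,|\,\text{data},b_1,\dots,b_m)\le n\,a(m).$$
The middle term is a model-independent constant plus a difference of two mutual informations covered by Lemma 1. Taking $m=0$ and $m=n$ yields
$$a_{\rm SMV}(2n)-o(1)\le a_{\rm MMV}(n)\le a_{\rm SMV}(0)+o(1).$$
Thus $a_{\rm MMV}(n)\to\mathbb Eh(\tau\pi_*)$ for every $\tau\in(0,1)$. Since
$$h(x)=x-x\log x-\sum_{r\ge2}\frac{x^r}{r(r-1)},$$
these limits determine all moments of any limit law, whose mean is $\rho$. Hence $\pi^{(n)}\to\pi_*$ in law in the MMV model.

**Removing the revealed bits:** Form a training instance from most rows of each matrix and most of its vectors. Form a validation instance from the remaining rows of the remaining vectors. The two instances are independent given $b$, and both are of order $p$. Choose the fixed fractions so that the training minimizer $\eta'$ is unique.

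List the $2^n$ training posterior means $x^\omega$, one for each value $\omega$ of the revealed bits, with $n=o(N)$ chosen as above. The true $\omega$ gives mean squared error $\mathrm{mmse}(\eta')+o(1)$ per entry.

Compute $g^0$ on the validation instance. Let $\hat b_l=\frac12+c\tanh(g_l^0-\frac12)$, with $c$ chosen to make this unbiased in the limiting scalar channel. The error $e=\hat b-b$ has bounded entries. By Theorem 2, its sum over each class $\{b_l=0\}$ and $\{b_l=1\}$ is $o_{\mathbb P}(N)$.

Given $b$, the vector $e$ is independent of the list and exchangeable within each class. Azuma's inequality for random permutations and a union bound give
$$\mathbb E\max_\omega|e\cdot x^\omega|\le C\sqrt{Nn}+o(N)=o(N).$$
Select the candidate minimizing $|x^\omega|^2-2\hat b\cdot x^\omega$. Its squared error exceeds the best in the list by at most $4\max_\omega|e\cdot x^\omega|$. This estimator uses no revealed bits.

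As the validation fractions vanish, $\eta'\to\eta_*$ by uniqueness. Hence $\limsup\mathrm{MMSE}\le\mathrm{mmse}(\eta_*)$. The decrease in the MMSE of $b_N$ from revealing $n$ bits equals $\mathbb E(\pi^{(n)}-\pi^{(0)})^2$, which must therefore vanish. So $\pi^{(0)}\to\pi_*$ in law.

**Upper bound for $\alpha=\infty$:** Independence of the bits gives $I(b;\text{data})\le\sum_lI(b_l;\text{data}|b_{-l})$, where $b_{-l}$ denotes the other bits. For $p\ge3$, Lemma 1 then yields
$$I(b;Y|F)\le N\,\mathbb EI_0(|\varphi_1|^2)+o(N)=NI_0(\lambda)+o(N). \tag{17}$$

For $p=2$, we prove (17) by showing $I(b_1;Y|F,b_{-1})\to I_0(\lambda)$. Work under $b_1=0$. For one vector, rotate coordinates so that $f_1$ lies on the first axis, and write $y=(x,y_\perp)$. Then
$$x=\frac{a\cdot s}{\sigma\sqrt N}+\sqrt\delta\,z,$$
where the Gaussian row $a$ is independent of $s$, $y_\perp$, and the other rows.

Let $s'$ be a posterior sample of $s$ given $b$, $y_\perp$, and those rows. Then $I(s;s'|b)=O(M)=o(N)$. If $s,s'$ were independent given $b$, the event $|s\cdot s'|>\tau N$ would have exponentially small probability. Data processing for relative entropy therefore gives $s\cdot s'/N\to0$ in probability. Also $|s|^2/N\to\rho$.

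Now compute the first two moments of the conditional characteristic function, as in [26]. The law of $a\cdot s/(\sigma\sqrt N)$ given $(F,b,y_\perp)$ tends to $\mathcal N(0,1-\delta)$ in probability. After Gaussian smoothing, the conditional density $q$ of $x$ converges with its derivatives. Thus
$$\psi:=\mathbb E[z^2-1|y,F,b]=\delta\,q''(x)/q(x)=\delta(x^2-1)+o_{\mathbb P}(1).$$
All moments of $\psi$ are bounded, so $\mathbb E[\psi^2|F,b]\to2\delta^2$ in $L^1$.

Setting $b_1=1$ shifts $z$ by $\theta u$, where $\theta=|f_1|/\sqrt\delta$. The Hermite expansion of this shift gives the likelihood ratio
$$\Lambda^j=\mathbb E\big[\mathbb E_ue^{\theta uz-\theta^2u^2/2}\,\big|\,y,F,b\big]=1+\theta^2\psi/2+O_{L^2}(\theta^3).$$
Given $(F,b)$, the $\Lambda^j$ are independent with mean one. With probability tending to one, $\theta^2=(1+o(1))M/(\Delta N)$ uniformly over the matrices. The variances therefore sum to $\lambda+o_{\mathbb P}(1)$.

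Lyapunov's theorem and a second-order expansion of the logarithm give $\prod_j\Lambda^j\to\exp(\sqrt\lambda Z-\lambda/2)$ in law. By (13), the bound (17) follows.

**Completion for $\alpha=\infty$:** By (17) and independence of the bits,
$$H(b_l|Y,F)\ge h(\rho)-\frac{I(b;Y|F)}N\ge h(\rho)-I_0(\lambda)-o(1).$$
The logarithmic loss of $\pi_\lambda(g_l)$ is Lipschitz in $g_l$. By Theorem 2, its expectation tends to $h(\rho)-I_0(\lambda)$, and this expectation is at least $H(b_l|Y,F)$. Hence $I(b;Y|F)/N\to I_0(\lambda)$, and the expected relative entropy between the true posterior and $\pi_\lambda(g_l)$ vanishes. Pinsker's inequality gives the posterior law. ∎
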